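# When Domain Shift Can Be Separated from Content Shift: Nonparametric Identifiability for Single-cell Data and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell datasets differ for technical reasons (domain shift) and for biological ones (content shift). Anomalous cells can be compared across datasets only if the first is removed and the second is kept. Encoder–decoder methods such as ACSleuth attempt this by subtracting one latent vector per dataset. We show when unpaired, unlabeled data determine this correction, with the decoder, the latent densities and the content shift all unknown. Let the latent dimension be $d$, and let each dataset reweight a common generic population by its own unknown function of $q$ unknown cell features. If $q<d$ and the reweightings are in general position, then $d+q+2$ datasets identify the correction. If $q\ge d$, no number of datasets does. For mixtures of $r$ generic cell types, at least $d+r+1$ datasets identify the correction exactly when the matrix of proportions is connected, in a linear-algebraic sense. In general position, both results survive arbitrary compactly supported anomalous populations, at a cost of $4s$ more datasets when at most $s$ of these populations overlap. The number of datasets is optimal up to a universal factor for $d\ge2$.

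## 1 Introduction

Finding anomalous cells (ACs) in diseased tissue and sorting them into subtypes usually requires several datasets. Xu et al. [2024] describe three ways in which **domain shift** (DS) spoils such an analysis: **i)** normal cells are reported as anomalous; **ii)** one AC type is split in two; **iii)** the correction also removes **content shift**, so that different AC types merge. All three lead to one question. Do the data determine which part of the difference between datasets is technical?

Their method, ACSleuth, encodes a cell, subtracts a vector assigned to its dataset, and decodes the result. Latent translations also underlie scGen and CPA [Lotfollahi et al., 2019; 2023]. The theory of Xu et al. concerns shifts that are additive in gene space, and bounds their effect on a discrepancy between reconstruction deviations. It does not ask whether the learned correction is the true one.

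There is reason to doubt that it is. Many maps carry one distribution to another, so matching distributions does not single out a correction. Moreover, if the samples differ in biological composition, the true correction does not make their distributions match. This confounding remains a central difficulty of data integration [McCarter, 2026].

We prove that enough datasets resolve both ambiguities together. Our contributions are:

- **A dichotomy for continuous content shift (Theorem 3.1).** Each dataset may have its own infinite-dimensional biological change. DS is generically identifiable if these changes act through fewer than $d$ features of a cell. It is not identifiable if they may act through $d$ features.
- **An exact criterion for discrete cell types (Theorem 3.2).** Given $d+r+1$ datasets, generic identifiability is equivalent to connectivity of the composition matrix.
- **Identification in the presence of ACs.** The anomalous populations need no parametric form and no genericity. They may lie among the normal cells and outnumber them. For discrete types, their distributions and proportions are identified too.
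- **Lower bounds on the number of datasets (Theorem 3.3).**

All results concern population distributions. We do not give sample-size bounds or a training algorithm.

## 2 Related Works

### 2.1 Batch Correction with Unknown Cell Types

Mutual nearest neighbors [Haghverdi et al., 2018] allows compositions to differ, under the assumption that batch effects are nearly orthogonal to biological variation. Luo and Wei [2019] and Song et al. [2020] prove identifiability in parametric mixtures, for designs in which batches share enough types. Cao and Ma [2025] obtain optimal correction rates in a Gaussian mixture model. Zhang et al. [2013] treat a change of class proportions together with a location–scale change, using labeled source data. In these works the batch effect has a prescribed form in known coordinates. Here the coordinates in which it is additive must themselves be recovered.

### 2.2 Identifiability under Nonlinear Decoders

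The closest results concern additive latent shifts. Von Kügelgen et al. [2025] identify the decoder from finitely many environments when the base distribution is Gaussian. Saengkyongam et al. [2024] allow non-Gaussian distributions, but need a continuum of environments indexed by observed actions. Both use one base distribution in all environments, so there is no content shift.

Kivva et al. [2022] identify Gaussian mixture priors under piecewise affine decoders. Khemakhem et al. [2020] and Kong et al. [2022] use conditional independence of latent coordinates. Unpaired translation can be identified from several matched pairs of distributions [Shrestha and Fu, 2024; Botvinick-Greenhouse and Yang, 2026], or from an aligned sample and structural assumptions [Shrestha et al., 2026]. To our knowledge, no earlier result separates an unknown nonlinear DS from an unknown nonparametric content shift without labels or pairs.

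Several of our tools are classical. Our notion of "almost every", and its use with transversality, follow Sauer et al. [1991] and Hunt et al. [1992]. Counting Taylor coefficients to compare functions of different numbers of variables goes back to Hilbert. Maps that commute with the latent mechanisms are a known source of ambiguity [Ahuja et al., 2022], as are measure-preserving maps [Hyvärinen and Pajunen, 1999].

## 3 Methods

There are $N\ge2$ datasets, $G$ genes and $d$ latent dimensions, with $G>d\ge1$. Write $[N]=\{1,\dots,N\}$. Smooth means $C^\infty$.

### 3.1 Domain Shift

A *decoder* is a continuous, injective, proper map $f:\mathbb R^d\to\mathbb R^G$ that is a smooth immersion on a dense open set. Injective ReLU networks are examples. A cell in dataset $k$ is generated by

$$
\boldsymbol x=f(z+b_k)+\sigma_k\boldsymbol\epsilon,\qquad z\sim\mu_k,\quad \boldsymbol\epsilon\sim N(0,I_G), \tag{1}
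$$

with $z$ and $\boldsymbol\epsilon$ independent. Here $z$ is the biological state, $b_k$ is the DS, and $\sigma_k\ge0$. Dataset 1 is the reference, so $b_1=0$. A linear $f$ gives shifts that are additive in gene space. The *correction map* of dataset $k$ is

$$
T_k(\boldsymbol x)=f\big(f^{-1}(\boldsymbol x)-b_k\big),\qquad \boldsymbol x\in f(\mathbb R^d).
$$

**Assumption 3.1.** The true shifts $b_2,\dots,b_N$ are linearly independent over $\mathbb Z$, and the group $\Lambda$ that they generate is dense in $\mathbb R^d$.

By Kronecker's theorem, this holds for almost all shifts once $N\ge d+2$.

### 3.2 Content Shift

The normal cells of dataset $k$ have density

$$
p_k(z)=\alpha_kP_k(u(z))>0. \tag{2}
$$

The *profile* $u:\mathbb R^d\to\mathbb R^r$ is shared by all datasets. It is measurable, and smooth on a dense open set. The *links* $P_k$ describe how the datasets differ, and the constants $\alpha_k>0$ set the total masses. We study two classes.

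**Continuous states, $\mathcal C_q$.** Here $r=q+1$ and

$$
P_k(u)=e^{u_0}\,w_k(u_1,\dots,u_q),
$$

where the $w_k$ are arbitrary smooth positive functions. Each dataset reweights a common population according to $q$ features, such as differentiation time or disease severity.

The links are *in general position* if, for almost every $\tau\in\mathbb R^q$, any $q+1$ of the vectors $(w_k(\tau),\nabla w_k(\tau))$ are linearly independent. For $q=1$, this says that each ratio $w_j/w_k$ with $j\neq k$ has nonzero derivative almost everywhere.

**Discrete types, $\mathcal D_r$.** Here

$$
P_k(u)=\sum_{j=1}^rW_{kj}e^{u_j},
$$

where $W$ is a real $N\times r$ matrix. For $W\ge0$ this is a mixture of $r$ cell types with unknown densities and proportions. Since signs are allowed, the class requires only that the $p_k$ span at most $r$ dimensions. The number $r$ may exceed $d$.

Let $W_I$ consist of the rows indexed by $I$. A matrix $W$ of rank $r$ is *connected* if

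$$
\operatorname{rank}W_I+\operatorname{rank}W_{[N]\setminus I}>r\qquad\text{for all }\emptyset\ne I\subsetneq[N]. \tag{3}
$$

This is connectivity of its row matroid.

### 3.3 Anomalous Cells

The state distribution is the probability measure

$$
\mu_k=p_k(z)\,dz+a_k,
$$

where $a_k$ is an arbitrary nonnegative measure with compact support $A_k$. The anomalies have *overlap at most $s$* if no point lies in more than $s$ of the sets $A_k$, and no point lies in more than $s$ of the sets $A_k+b_k$.

Thus $s=0$ means that there are no ACs. The case $s=1$ describes dataset-specific AC types that are disjoint both before and after correction. Every dataset, including the reference, may contain ACs.

### 3.4 Theoretical Analysis

Fix a class and a bound $s$. A *competitor* is any model in that class, with overlap at most $s$, that yields the same $N$ distributions of $\boldsymbol x$ as the true model. We mark its components with tildes. Its decoder, shifts, profile, links, anomalies and noise levels are otherwise free. In particular, it need not satisfy Assumption 3.1 or any genericity condition.

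A model is **identifiable** if every competitor satisfies

$$
\tilde f=f\circ g,\qquad g(\cdot+\tilde b_k)=g(\cdot)+b_k,\qquad g_\#\tilde\mu_k=\mu_k\quad(k\in[N])
$$

for an invertible affine map $g$. Then $\tilde T_k=T_k$ for every $k$.

A statement holds **for almost every profile** if there is a degree $M$, depending only on $N$, with the following property. For every smooth $u^0$, the statement holds for

$$
u_\theta(z)=u^0(z)+e^{-|z|^2}Q_\theta(z) \tag{4}
$$

and Lebesgue-almost every $\theta$. Here $Q_\theta$ is the $\mathbb R^r$-valued polynomial of degree at most $M$ with coefficient vector $\theta$.

Below, the exceptional set may depend on the true links and shifts. It does not depend on the decoder, the anomalies, the $\alpha_k$ or the noise levels. The perturbation in (4) is bounded, so it preserves integrability of each $e^{u_j}$.

The first theorem treats continuous content shift (proof in Appendix A.1).

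**Theorem 3.1.** *Consider the class $\mathcal C_q$.*

*(a) Let $q<d$ and*

$$
N\ge d+q+2+4s.
$$

*Fix links in general position and shifts satisfying Assumption 3.1. For almost every profile, the model is identifiable, for every decoder and all anomalies of overlap at most $s$.*

*(b) If $q\ge d$, no model with a smooth profile and no anomalies is identifiable, whatever the value of $N$.*

For discrete types we can say exactly which compositions work (proof in Appendix A.2).

**Theorem 3.2.** *Consider the class $\mathcal D_r$. Fix $W$ of rank $r$ and shifts satisfying Assumption 3.1.*

*(a) Let $s=0$ and $N\ge d+r+1$. If $W$ is connected, then for almost every profile the model is identifiable, for every decoder. If $W$ is not connected, the model is never identifiable.*

*(b) Suppose that any $r$ rows of $W$ are independent and that*

$$
N\ge d+r+1+4s.
$$

*For almost every profile, the model is identifiable, for every decoder and all anomalies of overlap at most $s$. Moreover, $g_\#\tilde a_k=a_k$ for every competitor and every $k$.*

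**Corollary 3.1.** *Restrict true and competing decoders to real-analytic immersions, and let $N\ge d+r+1$. Under Assumption 3.1, identifiability for almost every profile holds for anomalies of any overlap, in $\mathcal C_q$ with $q<d$ and links in general position, and in $\mathcal D_r$ with connected $W$.*

The last theorem gives lower bounds (proof in Appendix A.3).

**Theorem 3.3.** *In either class, take a model with a smooth profile, no anomalies, and shifts $b_2,\dots,b_N$ independent over $\mathbb Z$.*

*(a) If $N\le\max(d+1,r)$, the model is not identifiable.*

*(b) If $d\ge2$ and $N\le d+s-1$, one can add anomalies of overlap at most $s$ so that the data do not determine the correction maps.*

*(c) Suppose that $N\le d+r-1$ and that the vectors $\nabla P_k(u(z))$ span $\mathbb R^r$ for a dense set of $z$. Then the class contains models, indexed by $\eta\downarrow0$, whose data distributions are within $O(\eta^2)$ of the true ones in total variation. Their correction maps, read in the true latent coordinates, differ from the true ones by order $\eta$.*

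For $d\ge2$, parts (a) and (b) show that $\max(d+2,\ r+1,\ d+s)$ datasets are necessary. The sufficient number $d+r+1+4s$ is at most five times this. Part (c) shows that two datasets fewer than $d+r+1$ already cause failure at first order.

**Idea of the proof.** A competitor has $d$ unknown functions in its decoder and $r$ in its profile, and it must satisfy $N$ equations. Its links are negligible in this count, because they are finite-dimensional or depend on fewer than $d$ variables. This suggests the condition $N>d+r$.

The count alone is not a proof. The equations involve the unknown functions at different, unknown points, and they become dependent when these points coincide, as they do for the true model. We prove a rank inequality that holds for every pattern of coincidences. We then apply it to a smallest finite set of shifts with a small boundary. Minimality excludes every pattern except the true one.

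## 4 Scenarios

**Dataset-specific AC types.** With $s=1$ and compositions in general position, $d+r+5$ datasets suffice. In any model that fits the data, two cells have the same corrected latent state exactly when their true states agree. The anomalous part of each dataset is also determined. At the population level, the correction therefore introduces none of the three errors of Section 1.

**Pooled samples.** Suppose that $r$ datasets have independent compositions, and another pools all of them with positive weights. Then $W$ is connected. Indeed, in a split violating (3), these $r+1$ rows would have to lie on one side, leaving the other side with rank zero.

**Case–control designs.** Sharing cell types is not enough. Let $r=2$, with one composition for all controls and another for all cases. Every dataset may contain both types, yet $W$ is disconnected. The DS between the two groups cannot be recovered from any number of datasets. A type of full support that occurs in only one dataset also disconnects $W$.

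**Few datasets.** If $N\le d-1$, Theorem 3.3(b) with $s=0$ shows that the data do not determine the correction, even without ACs. Within this model, success in that regime must come from further assumptions or from the inductive bias of training.

## 5 Conclusion

Unlabeled datasets generically separate a nonlinear DS from a nonparametric content shift, provided that the content shift has lower dimension than the latent space or comes from a connected mixture design. The separation survives arbitrary compactly supported ACs of limited overlap when the links are in general position.

We have not determined the exact minimal number of datasets when $r\ge2$ or $s\ge1$. The theorems are generic, so they do not certify any particular profile, such as exactly Gaussian types. With ACs, the proof begins outside their supports, where cells may be rare. Finite-sample guarantees will need further ideas.

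## References

- K. Ahuja, J. Hartford, Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.
- J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
- Y. Cao, Z. Ma. MoDaH achieves rate optimal batch correction. arXiv:2512.09259, 2025.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- L. Haghverdi, A. Lun, M. Morgan, J. Marioni. Batch effects in single-cell RNA-sequencing data are corrected by matching mutual nearest neighbors. *Nature Biotechnology*, 2018.
- B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*, 1992.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
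- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.
- M. Lotfollahi, F. A. Wolf, F. Theis. scGen predicts single-cell perturbation responses. *Nature Methods*, 2019.
- M. Lotfollahi et al. Predicting cellular responses to complex perturbations in high-throughput screens. *Molecular Systems Biology*, 2023.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- X. Luo, Y. Wei. Batch effects correction with unknown subtypes. *JASA*, 2019.
- C. McCarter. Confounder-aware feature correction for single-cell batch integration. arXiv:2608.28849, 2026.
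- S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Statistical Physics*, 1991.
- S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation: a diversified distribution matching approach. *ICLR*, 2024.
- S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.
- F. Song, G. M. A. Chan, Y. Wei. Flexible experimental designs for valid single-cell RNA-sequencing experiments allowing batch effects correction. *Nature Communications*, 2020.
- J. von Kügelgen et al. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.
- K. Xu, Y. Ding, S. Hou, W. Zhan, N. Chen, J. Wang, X. Sun. Domain adaptive and fine-grained anomaly detection for single-cell sequencing data and beyond. *IJCAI*, 2024.
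- K. Zhang, B. Schölkopf, K. Muandet, Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.

# Supplementary Material

## A Theorem Proofs

We first set up notation. The two lemmas are proved in Appendix A.4, independently of the theorems.

**Pullbacks.** For a local diffeomorphism $\psi$, write $\psi^*p=(p\circ\psi)|\det D\psi|$. Pulling back all the $p_k$ by one $\psi$ preserves the form (2). Indeed, $\log|\det D\psi|$ can be added to $u_0$ in $\mathcal C_q$, or to every $u_j$ in $\mathcal D_r$.

**Comparing two models.** Fix a competitor. Its noiseless distributions have support $\tilde f(\mathbb R^d)$, which is homeomorphic to $\mathbb R^d$. If $\sigma_k>\tilde\sigma_k$, division of characteristic functions would show that one of them is a nondegenerate Gaussian convolution. Its support would then be $\mathbb R^G$, which is impossible since $G>d$. By symmetry $\sigma_k=\tilde\sigma_k$, so the noiseless distributions and their supports agree.

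Thus $g=f^{-1}\circ\tilde f$ is a homeomorphism of $\mathbb R^d$. It is a local diffeomorphism on the dense open set of $y$ such that $\tilde f$ is a smooth immersion near $y$ and $f$ is one near $g(y)$. The homeomorphism

$$
g_k(y)=g(y+\tilde b_k)-b_k
$$

carries $\tilde\mu_k$ to $\mu_k$. Identifiability means that $g$ is affine and $g_1=\dots=g_N$.

**Rank functions.** In $\mathcal C_q$, put $\operatorname{rk}(I)=\widetilde{\operatorname{rk}}(I)=\min(|I|,r)$. In $\mathcal D_r$, put $\operatorname{rk}(I)=\operatorname{rank}W_I$ and $\widetilde{\operatorname{rk}}(I)=\operatorname{rank}\tilde W_I$.

In both cases $\operatorname{rk}$ is the rank function of $N$ vectors spanning $\mathbb R^r$. We call it connected if it satisfies the analogue of (3). The function $\min(|I|,r)$ is connected when $N>r$.

**Configurations.** A pair $(v,k)\in\mathbb R^d\times[N]$ is *clean at $y$* if $y+v\notin\tilde A_k$ and $g_k(y+v)\notin A_k$. This fails only on a compact set of $y$. The *map* of the pair is $y\mapsto g_k(y+v)$.

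A nonempty open set $O$ is *regular* for a finite set $S$ of pairs if:

1. all pairs are clean throughout $O$;
2. for every $(v,k)\in S$, its map is a local diffeomorphism on $O$, and $\tilde u$ is smooth on $O+v$;
3. any two of the maps either agree throughout $O$ or differ at every point of $O$.

Every nonempty open set satisfying 1 contains a regular set. Condition 2 holds on a dense open subset. Condition 3 is obtained by finitely many restrictions to sets where two maps differ. On a regular set, change of variables gives

$$
\psi^*p_k=\tilde p_k(\cdot+v)\qquad\text{when $\psi$ is the map of }(v,k)\in S. \tag{5}
$$

We identify maps that agree on $O$. For each map $\psi$, let $I_\psi$ be the set of $k$ such that $\psi$ is the map of some $(v,k)\in S$. Let $\tilde I_v=\{k:(v,k)\in S\}$. Two maps are in the same *cluster* if their difference on $O$ is a constant in $\Lambda$. Let $c$ be the number of clusters. Lemma A.1 gives, for almost every profile,

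$$
\sum_\psi\operatorname{rk}(I_\psi)\le\sum_v\widetilde{\operatorname{rk}}(\tilde I_v)+d(c-1). \tag{6}
$$

We use (6) only with $|S|$ bounded by a function of $N$.

**Windows.** For finite sets $C\subset\Lambda$ and $Y\subset\mathbb R^d$, define

$$
I_C(x)=\{k:x+b_k\in C\},\qquad R(C)=\sum_{x\in\Lambda}\operatorname{rk}(I_C(x)),
$$

$$
\tilde R(Y)=\sum_{v\in\mathbb R^d}\widetilde{\operatorname{rk}}\{k:v+\tilde b_k\in Y\}.
$$

Take $S_Y=\{(a-\tilde b_k,k):a\in Y,\ k\in[N]\}$ and a regular set $O$ for it. Its maps are $g(\cdot+a)-b_k$, so the clusters partition $Y$. In cluster $i$, write $g(\cdot+a)=\phi_i+\lambda_a$ with $\lambda_a\in\Lambda$. Since $g$ is injective, these $\lambda_a$ are distinct. Let $C_i$ be the set they form. The map $\psi=\phi_i+x$ has $I_\psi=I_{C_i}(x)$. Hence (6) becomes

$$
\sum_{i=1}^cR(C_i)\le\tilde R(Y)+d(c-1),\qquad \sum_{i=1}^c|C_i|=|Y|. \tag{7}
$$

Finally, put

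$$
\kappa=\frac{2^{-N}}{d+1},\qquad \delta(C)=R(C)-(r+\kappa)|C|.
$$

Let $\pi:\Lambda\to\mathbb R^d$ be the homomorphism with $\pi(b_k)=\tilde b_k$. It exists by Assumption 3.1 and need not be injective.

### A.1 Proof of Theorem 3.1

We prove (a) in three steps. Besides (6), Steps 1 and 2 use only that $N\ge d+r+1$, that $\operatorname{rk}$ is connected, and that $\widetilde{\operatorname{rk}}=\operatorname{rk}$.

**Step 1: the maps $g_k$ agree outside a compact set.** Let $F\subset\Lambda$ be a nonempty set of least size with $\delta(F)\le d$. By Lemma A.2, $F$ exists and $|F|$ is bounded in terms of $N$. After a translation, $F$ contains $b_1,\dots,b_N$.

We transfer $F$ to the competitor by the greedy argument for submodular functions [Lovász, 1983]. Put $\nu(a)=|F\cap\pi^{-1}(a)|$, and $Y_l=\{a:\nu(a)\ge l\}$ for $l\ge1$. Fix $v$. Choose a basis $B\subset[N]$ greedily, in decreasing order of $\nu(v+\tilde b_k)$. It contains a basis of each set $\{k:v+\tilde b_k\in Y_l\}$. Therefore

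$$
\begin{aligned}
\sum_l\operatorname{rk}\{k:v+\tilde b_k\in Y_l\}
&=\sum_{k\in B}\nu(v+\tilde b_k)\\
&=\sum_{x\in\pi^{-1}(v)}|B\cap I_F(x)|
\le\sum_{x\in\pi^{-1}(v)}\operatorname{rk}(I_F(x)).
\end{aligned}
$$

Summing over $v$ gives $\sum_l\tilde R(Y_l)\le R(F)$. Also $\sum_l|Y_l|=|F|$. So some nonempty $Y=Y_l\subset\pi(F)$ satisfies

$$
\tilde R(Y)-(r+\kappa)|Y|\le d.
$$

Let $O$ be any regular set for $S_Y$. By (7), $\sum_i\delta(C_i)\le dc$, so $\delta(C_i)\le d$ for some $i$. Minimality of $F$ gives

$$
|F|\le|C_i|\le|Y|\le|\pi(F)|\le|F|.
$$

Hence $c=1$ and $Y=\pi(F)$. In particular, $S_Y$ contains $\{0\}\times[N]$.

Apply (6) to $\{0\}\times[N]$. There is one cluster, so $\sum_\psi\operatorname{rk}(I_\psi)\le r$. The sets $I_\psi$ partition $[N]$. By connectivity and subadditivity of rank, the partition has only one block. Thus $g_1=\dots=g_N$ on $O$.

The union of the regular sets is dense in the set where $S_Y$ is clean. By continuity, $g_1=\dots=g_N$ outside a compact set, and everywhere if $s=0$.

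**Step 2: the inverse of $g$ is affine on a half-space.** Put $h=g^{-1}$. Step 1 gives

$$
h(x+b_k)=h(x)+\tilde b_k
$$

for $x$ outside a compact set. Choose $\xi$ such that the numbers $\langle\xi,b_k\rangle$ are distinct. Choose a half-space $H=\{x:\langle\xi,x\rangle>t\}$ that misses this compact set. If $s=0$, take $H=\mathbb R^d$ instead.

Let $x$ and $x+\lambda$ lie in $H$, with $\lambda\in\Lambda$. Write $\lambda$ as a sum of steps $\pm b_k$, and take first the steps that increase $\langle\xi,\cdot\rangle$. The resulting path stays in $H$. Hence $h(x+\lambda)-h(x)=\pi(\lambda)$.

It follows that $h(x+2\lambda)-2h(x+\lambda)+h(x)=0$ whenever the three points lie in $H$. By density and continuity, this extends to all $\lambda\in\mathbb R^d$. A continuous function satisfying this midpoint identity is affine on $H$. The linear part of $h|_H$ is invertible because $h$ is injective, and it sends $b_k$ to $\tilde b_k$.

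This finishes the proof when $s=0$. It also finishes the proof for any $s$ when both decoders are real-analytic immersions, since $h$ is then real-analytic and so is affine everywhere.

**Step 3: passing through the anomalies.** Here we use $\operatorname{rk}(I)=\min(|I|,r)$ and $N\ge d+r+1+4s$. After an affine change of the competitor's latent coordinates, $\tilde b_k=b_k$ and $g$ is the identity on $H$.

Suppose that the open set $E=\{y:g(y)\ne y\}$ is nonempty. Put

$$
\beta=\sup_{y\in E}\langle\xi,y\rangle<\infty,\qquad \Delta=\min_{j\ne k}|\langle\xi,b_j-b_k\rangle|,
$$

and let $E'=\{y\in E:\langle\xi,y\rangle>\beta-\Delta\}$. Let $\Gamma$ consist of the $r+2s$ indices $j$ with the largest values of $\langle\xi,b_j\rangle$.

For $k\notin\Gamma$, $j\in\Gamma$ and $y\in E'$, we have $\langle\xi,y-b_k+b_j\rangle>\beta$. So $g$ fixes $y-b_k+b_j$. On $E'$, therefore,

$$
(-b_k,j)\text{ has map }y\mapsto y-b_k,\qquad (-b_k,k)\text{ has map }y\mapsto g(y)-b_k.
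$$

Fix $y_0\in E'$. The pair $(-b_k,k)$ fails to be clean at $y_0$ only if $y_0\in\tilde A_k+b_k$ or $g(y_0)\in A_k+b_k$. This excludes at most $2s$ indices. So there is a set $K\subset[N]\setminus\Gamma$ of $d+1$ indices for which this pair is clean.

For $k\in K$ and $j\in\Gamma$, the pair $(-b_k,j)$ fails to be clean only if $y_0-b_k\in A_j\cup\tilde A_j$. So it is clean for all $j$ in some set $\Gamma_k\subset\Gamma$ of size $r$. Put

$$
S_k=\{-b_k\}\times(\Gamma_k\cup\{k\}).
$$

Cleanliness is an open condition, so some $O\subset E'$ is regular for $\bigcup_{k\in K}S_k$. Each $S_k$ has two distinct maps, contributing ranks $r$ and $1$. There are two cases.

- If $g(y)-y$ is a constant in $\Lambda$ on $O$, apply (6) to one $S_k$. There is one cluster, so $r+1\le r$.
- Otherwise the $2(d+1)$ maps of $\bigcup_kS_k$ are distinct and form two clusters. Then (6) gives $(d+1)(r+1)\le(d+1)r+d$.

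Both inequalities are false. Hence $E$ is empty, which proves (a).

**Part (b).** Keep $f$, choose any shifts $\tilde b\ne b$ with $\tilde b_1=0$, and put $\tilde p_k=p_k(\cdot+\tilde b_k-b_k)$. The data are unchanged. This model lies in $\mathcal C_q$: take $\tilde u_0=0$, take $(\tilde u_1,\dots,\tilde u_q)(z)=(z,0)$, and let $\tilde w_k(\tau)=\tilde p_k(\tau_1,\dots,\tau_d)$. ∎

### A.2 Proof of Theorem 3.2

Suppose that $W$ is connected and $N\ge d+r+1$. Anomalies are allowed. The new difficulty is that the competitor may have a different rank function. We first exclude this.

**Claim.** There is a regular set for $\{0\}\times[N]$ on which $g_1=\dots=g_N$.

Let $Z_j$ be the set of sums of $j$ differences $\tilde b_k-\tilde b_l$, with $Z_0=\{0\}$. Then $|Z_j|\le(2j+1)^N$. Since this growth is polynomial, some $j$ bounded in terms of $N$ satisfies

$$
|Z_{j+1}|\le(1+N^{-4})|Z_j|.
$$

Put $Z=Z_j$ and $Y=Z+\{\tilde b_1,\dots,\tilde b_N\}$. Choose a regular set $O$ for $S_Y$, and note that $S_Y\supset Z\times[N]$. We have $|Y|\ge|Z|$ and $\tilde R(Y)\le r|Z_{j+1}|$. By (7) and Lemma A.2(a),

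$$
r|Z|+(d+1)c\le r(1+N^{-4})|Z|+d(c-1).
$$

Thus $c\le rN^{-4}|Z|$.

Suppose the claim is false. Then for each $v\in Z$, the maps $g_k(\cdot+v)$ do not all agree on $O$. By connectivity, the blocks of indices with equal maps have ranks summing to at least $r+1$.

Each $g_k$ is injective. So, for each $k$, a given map equals $g_k(\cdot+v')$ for at most one $v'$. Each $v$ therefore shares a map with at most $N^2$ elements of $Z$, counting itself. Choose greedily a set $Z'\subset Z$ with $|Z'|\ge|Z|/N^2$, no two elements of which share a map.

Inequality (6) for $Z'\times[N]$ gives $(r+1)|Z'|\le r|Z'|+dc$. Hence

$$
N^{-2}|Z|\le dc\le drN^{-4}|Z|.
$$

This contradicts $dr<N^2$ and proves the claim.

**Equality of rank functions.** For almost every $\theta$, the functions $e^{u_{\theta,1}},\dots,e^{u_{\theta,r}}$ are linearly independent on every open set. To see this, choose $r$ distinct points in each rational ball. The values of $u_\theta$ at these points can be prescribed freely. So the determinant of the matrix of exponentials is a nonzero analytic function of $\theta$.

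On the set given by the claim, $\tilde p_k=g_1^*p_k$ for every $k$. Every linear relation among the rows of $\operatorname{diag}(\tilde\alpha)\tilde W$ is therefore a relation among the rows of $\operatorname{diag}(\alpha)W$. The first space of relations has dimension at least $N-r$, and the second has dimension exactly $N-r$. So they are equal. The two matrices thus have the same column space, and $\widetilde{\operatorname{rk}}=\operatorname{rk}$.

**Sufficiency.** Steps 1 and 2 of Appendix A.1 now apply. They prove the positive part of (a) and complete the proof of Corollary 3.1. Under the hypotheses of (b), Step 3 applies too.

It remains to identify the anomalies in (b). Normalize $g$ to be the identity, so that $\tilde\mu_k=\mu_k$. For almost every $z$, we have $\tilde p_k(z)=p_k(z)$ whenever $z\notin A_k\cup\tilde A_k$. The vector $(\tilde p_k(z)-p_k(z))_k$ therefore has at least $N-2s\ge r$ zero coordinates. It lies in the column space of $\operatorname{diag}(\alpha)W$, any $r$ rows of which are independent. So it vanishes, and $\tilde a_k=a_k$.

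**Necessity in (a).** Let $I$ violate (3). Replacing $I$ by its complement if necessary, assume $1\notin I$. Fix $e\ne0$. For $k\in I$, put $\tilde b_k=b_k+e$ and $\tilde p_k=p_k(\cdot+e)$. Leave the decoder and the other datasets as they are.

The data are unchanged. The $\tilde p_k$ span at most $\operatorname{rk}(I)+\operatorname{rk}([N]\setminus I)=r$ dimensions. Taking a spanning list of $r$ of them as the functions $e^{\tilde u_j}$ gives a competitor in $\mathcal D_r$. Its correction maps differ from the true ones for $k\in I$. ∎

### A.3 Proof of Theorem 3.3

**Part (a).** Suppose $N\le d+1$. There is $\xi\ne0$ with $\langle\xi,b_k\rangle\in\mathbb Z$ for all $k$. Take an orthogonal vector if the shifts do not span $\mathbb R^d$, and a dual basis vector otherwise. For small $\eta>0$, the map

$$
g(z)=z+\eta\sin(2\pi\langle\xi,z\rangle)\,\xi
$$

is a non-affine diffeomorphism that commutes with all the shifts. (In this formula $\pi$ is the usual constant.) The decoder $f\circ g$, with the same shifts and with densities $g^*p_k$, is a competitor.

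If $N\le r$, any $N$ smooth positive densities have the form (2). In $\mathcal D_r$, use them as the types. In $\mathcal C_q$, use the first as $e^{u_0}$ and the log-ratios to it as features. So the shifts can be changed arbitrarily, as in Theorem 3.1(b).

**Part (b).** Put $s'=\min(s,N-1)$. Halve $p_k$ in the last $s'$ datasets, and write $\rho_k=p_k(\cdot-b_k)$.

There are at most $d-2$ ratios $\rho_k/\rho_1$ with $2\le k\le N-s'$. By the constant rank theorem, on some coordinate patch they depend only on the first $d-2$ coordinates. Take a closed ball $U$ in this patch, so small that the sets $U-b_k$ are disjoint. In each of the last $s'$ datasets, let $a_k$ be uniform on $U-b_k$ with mass $1/2$. The overlap is at most $s$.

Let $\omega$ be the density of $\rho_1\,dz$ in the patch coordinates. Let $\chi\ne0$ be smooth and supported in the interior of $U$. In these coordinates, the vector field

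$$
\omega^{-1}(0,\dots,0,\partial_d\chi,-\partial_{d-1}\chi)
$$

has a flow that preserves $\rho_k$ for all $k\le N-s'$. Let $g\ne\mathrm{id}$ be this flow at a small time.

For the remaining $k$, the density of $z+b_k$ is $\rho_k+\gamma\mathbf 1_U$ with $\gamma>0$. If the time is small, $g^*(\rho_k+\gamma\mathbf 1_U)-\rho_k$ is nonnegative and supported in $U$. Let $\tilde a_k$ have this density, translated by $-b_k$.

The decoder $f\circ g$, with these anomalies and the same shifts and normal densities, is a competitor. For $k\ge2$ and $x\in U$, its correction in the true coordinates is $g^{-1}(x)-b_k$. This differs from $x-b_k$ for some $x$.

**Part (c).** We seek a smooth vector field $V\ne0$ and a smooth $\mathbb R^r$-valued function $\dot u$, both compactly supported, with

$$
\alpha_k\nabla P_k(u)\cdot\dot u=\operatorname{div}\big(p_k\,V(\cdot+b_k)\big),\qquad k\in[N]. \tag{8}
$$

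Let $F$ be a large box in $\Lambda\cong\mathbb Z^{N-1}$, and put $F'=F-\{b_1,\dots,b_N\}\supset F$. Since $|F'|/|F|\to1$ and $N<d+r$, we may assume

$$
n_1:=d|F|+r|F'|>N|F'|=:n_2.
$$

Take a ball $U$ whose translates by $F'$ are disjoint. Require $V$ to be supported in $U+F$, and $\dot u$ in $U+F'$. After translating each piece back to $U$, (8) becomes a linear first-order system $\mathcal L\zeta=0$ of $n_2$ equations in $n_1$ functions.

An underdetermined system of this kind has a nonzero compactly supported solution. We recall the argument (cf. Gromov [1986, §2.3.8]). Seek a row $\mathcal K$ of $n_1$ differential operators of order at most $n$ with $\mathcal K\mathcal L^\dagger=0$, where $\dagger$ denotes the formal adjoint. At each point this is a homogeneous linear system in the coefficients of $\mathcal K$. It has $n_1\binom{n+d}{d}$ unknowns and $n_2\binom{n+1+d}{d}$ equations.

For large $n$ there are more unknowns than equations. On a smaller ball where this system has constant rank, it has a smooth nonzero solution. Then $\mathcal L\mathcal K^\dagger=0$, and $\zeta=\mathcal K^\dagger\chi$ is nonzero for a suitable test function $\chi$. In this solution $V\ne0$, since otherwise (8) and the spanning hypothesis would force $\dot u=0$ too.

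Put $g=\mathrm{id}+\eta V$. Consider the model with decoder $f\circ g$, profile $u+\eta\dot u$, and the same links, shifts and noise. It would reproduce the data exactly if its densities were

$$
g_k^*p_k=p_k+\eta\operatorname{div}\big(p_kV(\cdot+b_k)\big)+O(\eta^2).
$$

By (8), its densities differ from these by $O(\eta^2)$, and only on a fixed compact set. They are positive for small $\eta$, and renormalizing them costs another $O(\eta^2)$ in total variation. Its correction in the true coordinates is

$$
g(g^{-1}(x)-b_k)=x-b_k+\eta\big(V(x-b_k)-V(x)\big)+O(\eta^2).
$$

For $k\ge2$ the coefficient of $\eta$ is not identically zero, because a nonzero compactly supported field is not periodic. ∎

### A.4 Lemmas

**Lemma A.1 (Rank inequality).** *Let $d,r<N$. Fix an integer $m$, the true shifts, and the true links. In $\mathcal C_q$, assume that $q<d$ and that the links are in general position. Let the degree $M$ in (4) be large enough in terms of $m$ and $N$. Then for every smooth $u^0$ and almost every $\theta$, inequality (6) holds for every model with profile $u_\theta$, every competitor, every $S$ with $1\le|S|\le m$, and every regular set for $S$.*

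*Proof.* The $n$-jet of a function at a point is its Taylor polynomial of degree $n$. For a scalar function on $\mathbb R^d$, it has $J_n=\binom{n+d}{d}$ coefficients. Put $e_n=N^2+N\binom{n+d-1}{d-1}$. Both $e_n$ and $J_{n+1}-J_n$ are $O(n^{d-1})$, so we can fix $n$ with

$$
J_n>d+dm(J_{n+1}-J_n)+me_n. \tag{9}
$$

Take $M\ge2m(n+1)$. At any $m$ or fewer distinct points $x_i$, the $n$-jets of $u_\theta$ are then a surjective affine function of $\theta$. Indeed, multiplying $e^{-|z|^2}\prod_{j\ne i}|z-x_j|^{2n+2}$ by a polynomial of degree at most $n$ produces any jet at $x_i$ and zero jets at the other points.

Call $z$ *good* if the vectors $\nabla P_k(u_\theta(z))$ have rank function $\operatorname{rk}$. In $\mathcal D_r$ every point is good. In $\mathcal C_q$ the good set is open, and by general position it contains all rational points for almost every $\theta$. We discard the other $\theta$.

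Suppose that (6) fails for some $S$ and $O$. Choose $y\in O$ such that every $\psi(y)$ is good. This is possible because the maps are open and the good set is open and dense. For each $\psi$, choose an independent set $B_\psi\subset I_\psi$ of size $\operatorname{rk}(I_\psi)$.

Choose one map $\phi_i$ from each cluster, so that every map is $\phi_i+\lambda$ for some $i$ and some $\lambda\in\Lambda$. Pull back all the identities (5) by $\phi_1^{-1}$. We may then assume that $\phi_1$ is the identity. For each $v$, the right-hand sides still have the form (2), with a smooth local profile.

*Equations.* For each $\psi$ and each $k\in B_\psi$, divide (5) by $\alpha_k$ and take $n$-jets at $y$. This gives

$$
J_n\sum_\psi\operatorname{rk}(I_\psi)
$$

scalar equations. Their left-hand sides are the jets of $\psi^*(P_k\circ u_\theta)$.

*Unknowns on the left.* Apart from $\theta$, the left-hand sides depend on $y$ and on the $(n+1)$-jets of $\phi_2,\dots,\phi_c$ at $y$. These are $d+d(c-1)J_{n+1}$ numbers.

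*Unknowns on the right.* Fix $v$ and write $\rho=\widetilde{\operatorname{rk}}(\tilde I_v)$. The jets of the right-hand sides belonging to $v$ are a fixed polynomial function of at most $\rho J_n+e_n$ numbers, as follows.

- In $\mathcal D_r$, the functions are constant linear combinations of $\rho$ functions. Use the jets of those functions and at most $N^2$ coefficients.
- In $\mathcal C_q$ with $|\tilde I_v|\le r$, use the $\rho$ jets themselves.
- In $\mathcal C_q$ with $|\tilde I_v|>r$, the functions have the form $\chi\cdot(\omega_k\circ\tau)$, with $\chi$ scalar and $\tau$ valued in $\mathbb R^q$. Replacing $\omega_k$ by its Taylor polynomial of degree $n$ at $\tau(y)$ leaves their $n$-jets unchanged. Use the jets of $\chi$ and $\tau$ and the coefficients of these polynomials. This takes at most $rJ_n+N\binom{n+q}{q}\le rJ_n+e_n$ numbers, because $q\le d-1$.

Since (6) fails by at least one, (9) shows that there are more equations than unknowns other than $\theta$.

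*Transversality.* Fix the discrete data: the incidences between maps, clusters, indices and labels $v$, the elements $\lambda\in\Lambda$, the sets $B_\psi$, and the numbers $\rho$. There are countably many choices. For each choice, regard the equations as a smooth system in $\theta$ and the unknowns just listed. Restrict it to the open set where:

- the points $\psi(y)$ are distinct;
- the matrices $D\phi_i(y)$ are invertible;
- for each $\psi$, the gradients $\nabla P_k(u_\theta(\psi(y)))$, $k\in B_\psi$, are independent.

Our violation of (6) gives a solution in this open set.

On this set, the derivative of the system with respect to $\theta$ is surjective, because it is a composition of three surjections. First, $\theta$ controls the jets of $u_\theta$ at the distinct points $\psi(y)$. Second, $(P_k)_{k\in B_\psi}$ extends to local coordinates on $\mathbb R^r$, so the passage from the jet of $u_\theta$ to the jets of the functions $P_k\circ u_\theta$ is a submersion. Third, pullback by $\psi$ is a linear isomorphism of $n$-jets.

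The solution set is therefore empty or a manifold whose dimension is less than that of $\theta$. Its projection to the space of $\theta$ has measure zero. The countable union of these null sets does not depend on the decoder, the anomalies, the $\alpha_k$ or the competitor. It contains every remaining $\theta$ for which (6) can fail. ∎

**Lemma A.2 (Minimal windows).** *Suppose that $\operatorname{rk}$ is connected and $N\ge d+r+1$.*

*(a) Every nonempty finite $C\subset\Lambda$ satisfies $R(C)\ge r|C|+N-r$.*

*(b) There is a nonempty finite $F\subset\Lambda$ with $\delta(F)\le d$. Any such set of least size has size bounded in terms of $N$, and contains a translate of $\{b_1,\dots,b_N\}$.*

*Proof.* For any basis $B\subset[N]$, we have $\sum_x|I_C(x)\cap B|=r|C|$. Thus

$$
R(C)-r|C|=\sum_{x\in\Lambda}\big(\operatorname{rk}(I_C(x))-|I_C(x)\cap B|\big), \tag{10}
$$

and every summand is nonnegative.

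(a) For $k\ge2$, let $\ell_k:\Lambda\to\mathbb Z$ be the coefficient of $b_k$. Put $\ell_1=-\sum_{k\ge2}\ell_k$. Then $\ell_k(b_k)>\ell_k(b_j)$ for all $j\ne k$. If $x_k$ minimizes $\ell_k$ on $C$, it follows that $I_C(x_k-b_k)=\{k\}$.

Connectivity gives $\operatorname{rk}\{k\}=1$. Each of the $N-r$ indices outside $B$ therefore contributes $1$ to (10), and these contributions occur at different points.

(b) The box $\{\sum_{k\ge2}n_kb_k:0\le n_k<L\}$ has $L^{N-1}$ points, and its value of $R$ is at most $r(L+1)^{N-1}$. So its value of $\delta$ is nonpositive once $L$ is large enough in terms of $N$. This proves existence and the size bound.

Now let $F$ be nonempty with $\delta(F)\le d$. By (a),

$$
d+1\le R(F)-r|F|\le d+\kappa|F|.
$$

Hence $\kappa|F|\ge1$, and so

$$
R(F)-r|F|\le(d+1)\kappa|F|=2^{-N}|F|.
$$

Fix a nonempty proper subset $I$ of $[N]$. Extend a basis of $[N]\setminus I$ to a basis $B$ of $[N]$. By connectivity,

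$$
|I\cap B|=r-\operatorname{rk}([N]\setminus I)<\operatorname{rk}(I).
$$

By (10), at most $2^{-N}|F|$ points $x$ have $I_F(x)=I$.

There are $2^N-2$ choices of $I$, so fewer than $|F|$ points have $I_F(x)$ nonempty and proper. But $1\in I_F(x)$ for every $x\in F$. Some $x$ therefore has $I_F(x)=[N]$, which means that $x+b_k\in F$ for all $k$. ∎
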